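\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
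\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Plan}{\texttt{Plan}}
\newcommand{\SPV}{\texttt{SpectralPlanVerify}}

\title{Best Arm Identification in Spectral Bandits in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spectral bandit, the $K$ arms are the vertices of a graph and the Laplacian energy of their means is at most a known number $R$. The cost of identifying the best arm is governed by a characteristic time $T_R^*$, defined by a max-min problem whose objective has so far been evaluated with at least one linear system per arm. We solve the whole problem with polylogarithmically many Laplacian systems. On every weighted graph of size $m$, we find in time $\tO(m/\eps^8)$ an allocation whose complexity is at most $(1+\eps)T^*_{(1+\eps)R}$. The key is that a small fraction of the sampling budget, placed with the help of the maximum principle, reduces the supergradients from polynomial to logarithmic size. The slack in $R$ is harmless for most values of $R$, but not for all. Without it, improving on the factor $K$ guaranteed by uniform sampling by any power of $K$ is as hard as detecting triangles in graphs of small polynomial degree. Finally, we give an asymptotically optimal strategy whose total computation is nearly linear in the size of the graph, plus constant time per sample.
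\end{abstract}

\section{Introduction}

We consider the search for the largest of $K$ unknown numbers $\mu_1,\dots,\mu_K$ from noisy evaluations. At each step, a learner picks an arm $a\in[K]\triangleq\{1,\dots,K\}$ and sees an independent Gaussian variable with mean $\mu_a$ and variance $1$. The arms are the vertices of a known graph $G$ with edge weights $w_{a,b}>0$ and \textbf{Laplacian} $\cL$. The learner is told that $\bmu$ belongs to
\[
\cM_R\triangleq\{\bla\in\R^K: S(\bla)\le R\},\qquad\text{where}\quad
S(\bla)\triangleq\bla\tr\cL\bla=\sum_{\text{edges }\{a,b\}}w_{a,b}(\lambda_a-\lambda_b)^2 .
\]
After a random number $\tau$ of draws, the learner names an arm. A strategy is \emph{$\delta$-correct} if, for every $\bmu\in\cM_R$ with a unique best arm, it stops almost surely and errs with probability at most $\delta$. We want both $\E_{\bmu}[\tau]$ and the computing time to be small.

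This model was introduced for regret minimization by Valko et al.~\cite{valko}, with very large sets of arms in mind. Kocák and Garivier~\cite{kg20,kg21} studied its identification version. Following Garivier and Kaufmann~\cite{gk16}, they expressed the sample complexity through a \emph{characteristic time} $T_R^*(\bmu)$, given by a game between an allocation of draws and a confusing alternative. They solved the game by mirror ascent against a best response oracle.

That method is expensive on large graphs for two reasons. First, the oracle treats the $K-1$ suboptimal arms one by one, each by a bisection over linear systems. Second, the error bound after $t$ iterations is $L\sqrt{2\log K/t}$ with $L=\max_{a,b}(\mu_a-\mu_b)^2/2$, while the value to be computed is $1/T_R^*(\bmu)$. When the gaps are of order one and $T^*_R(\bmu)$ is of order $K$, guaranteeing a constant relative error takes about $K^3$ linear systems.

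General methods for structured bandits face the same oracle cost. The algorithms of \cite{dkm19,menard,wang} replace the solution of the game by one learning step per draw, but each step needs best responses. For linear bandits with a norm constraint, these again come from a search over a Lagrange multiplier~\cite{dmsv20}. Experimental design for kernel bandits works with dense kernel matrices~\cite{camilleri}. Thaker et al.~\cite{thaker} point to the inner optimization of \cite{kg20} as a computational burden and avoid it by an elimination rule. They maintain the inverse of a $K\times K$ matrix, and their bound is not the characteristic time. We know of no earlier method that finds a nearly optimal allocation on sparse graphs in time subquadratic in $K$.

\subsection{Our Contributions}
We show that nearly optimal sampling takes little more time than reading the graph. Let $m$ be the number of arms plus the number of edges.

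\paragraph{Contribution 1:} an algorithm that computes an allocation of complexity at most $(1+\eps)T^*_{(1+\eps)R}(\bmu)$ in time $\tO(m/\eps^8)$, on every graph and every instance (Theorem~\ref{thm:main}). The number of linear systems is polylogarithmic in $K$ and does not depend on the gaps or the weights.

\paragraph{Contribution 2:} an analysis of the slack in $R$. For most values of $R$, the algorithm gives a $(1+\eps)$-approximation of $T_R^*(\bmu)$ itself (Corollary~\ref{cor:most}). If this is required for all $R$, then even a $K^{1-\xi}$-approximate allocation, for any fixed $\xi>0$, lets one detect triangles in graphs of small polynomial degree (Theorem~\ref{thm:hard}).

\paragraph{Contribution 3:} a $\delta$-correct strategy with nearly linear total computation, plus constant time per draw (Theorem~\ref{thm:strategy}). Its sample complexity is bounded at every $\delta$, with a remainder that involves a covering number of the graph in place of $K$. It is asymptotically optimal when $\eps$ decreases slowly with $\delta$.

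\medskip
We use the fast solver of Spielman and Teng~\cite{st14} and the sketching method of Spielman and Srivastava~\cite{ss11}. Combining such solvers with multiplicative weights, and modifying the weights to limit the size of the gradients, goes back to Christiano et al.~\cite{ckmst}, whose maximum flow algorithm takes polynomially many iterations. The main new ingredient here is Section~\ref{sec:width}, which brings the number of iterations for the identification game down to a polylogarithm.

\subsection{Assumptions}
The graph is arbitrary and need not be connected. We take $K\ge2$ and $R>0$, and label the arms so that $\mu_1$ is the largest mean. We call arm $1$ the \emph{leader} and the other arms \emph{challengers}, and set $\Delta_i\triangleq\mu_1-\mu_i$ and $\Delta\triangleq\min_{i\ne1}\Delta_i$.

Running times are expected numbers of arithmetic operations. Let $U\ge2$ be such that $w_{a,b}/R\in[1/U,U]$ on every edge, $\norm{\bmu}_\infty\le U$ and $\Delta\ge1/U$. The notation $\tO$ hides powers of the logarithms of $K$, $U$, $1/\eps$ and the inverse failure probability. We have not optimized the constants or the power of $\eps$, and we make no claim about practical speed.

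Inequalities and absolute values of vectors are coordinatewise. For $\bn\ge0$ we write $\langle\bx,\by\rangle_{\bn}\triangleq\sum_an_ax_ay_a$ and $\norm{\bx}_{\bn}^2\triangleq\langle\bx,\bx\rangle_{\bn}$. The probability simplex is $\Sigma_K$, the standard basis is $(\be_a)$, and $\one$ is the vector of ones.

\subsection{Paper Structure}
Section~\ref{sec:complexity} states the main theorem, builds an oracle that answers all challengers together, and bounds its supergradients. Section~\ref{sec:allocation} gives the allocation algorithm and studies the slack in $R$. Section~\ref{sec:strategy} presents the identification strategy.

\section{Sample Complexity}\label{sec:complexity}

For a challenger $i$ and a vector $\bn\ge0$, define
\[
\cA_{R,i}\triangleq\{\bla\in\cM_R:\lambda_i\ge\lambda_1\},\qquad
g_{R,i}(\bn)\triangleq\inf_{\bla\in\cA_{R,i}}\norm{\bla-\bmu}_{\bn}^2,\qquad
g_R(\bn)\triangleq\min_{i\ne1}g_{R,i}(\bn).
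\]
These functions of $\bn$ are concave, nondecreasing and positively homogeneous. They make sense for any $\bmu\in\R^K$ once a maximal coordinate has been chosen as the leader.

\begin{proposition}[\cite{gk16,kg20}]\label{prop:lower}
Let $\mathrm{kl}$ be the binary relative entropy and $\delta\le1/2$. Every $\delta$-correct strategy satisfies $\E_{\bmu}[\tau]\ge T_R^*(\bmu)\,\mathrm{kl}(\delta,1-\delta)$ for all $\bmu\in\cM_R$ with a unique best arm, where
\[
T_R^*(\bmu)\triangleq\frac{2}{V_R(\bmu)},\qquad V_R(\bmu)\triangleq\max_{\bom\in\Sigma_K}g_R(\bom).
\]
\end{proposition}

Accordingly, we call $2/g_R(\bom)$ the \emph{complexity} of the allocation $\bom$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes $G$, $R$, a vector $\bmu\in\cM_R$ with a unique best arm, and $\eps,p\in(0,1)$. It returns $\bom\in\Sigma_K$ and a number $\widehat T$ such that, with probability at least $1-p$,
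\[
T_R^*(\bmu)\;\le\;\frac{2}{g_R(\bom)}\;\le\;\widehat T\;\le\;(1+\eps)\,T^*_{(1+\eps)R}(\bmu).
\]
It solves $\eps^{-8}\polylog(K/(\eps p))$ symmetric diagonally dominant systems with $O(m)$ nonzero entries, and runs in time $\tO(m/\eps^8)$.
\end{theorem}

\begin{remark}
No margin between $S(\bmu)$ and $R$ is assumed. The theorem covers the case $R=S(\bmu)$, where the constraint helps most.
\end{remark}

The proof has three steps.

\paragraph{Step 1:} we show that best responses have the form of a smoothed copy of $\bmu$ plus an electrical potential. The same few matrices serve all challengers, so their responses can be handled together without being written down.

\paragraph{Step 2:} we add to any allocation a \emph{padding} of mass $O(\eps)$. One part keeps the smoothed copy uniformly close to $\bmu$. The other prevents the potentials from accumulating at a single arm. After padding, supergradients are small.

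\paragraph{Step 3:} we run multiplicative weights over both arms and challengers, and query the oracle only at padded allocations. This is done in Section~\ref{sec:allocation}.

\medskip
By rescaling, it will be enough to compute $\min\{1,V_R\}$ up to an additive error. In the rest of this section, $\bmu\in\R^K$ is arbitrary and
\[
R=1,\qquad 0<\eps\le1/100,\qquad \Gamma\triangleq1/\eps,\qquad h\triangleq4/\eps .
\]

\subsection{Laplacian Tools}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\bn\ge0$, $\gamma>0$ and $M=\diag(\bn)+\gamma\cL$. Let $I$ be a set of arms such that $M_{I,I}$ is invertible. If $\bx\ge0$ outside $I$ and $M\bx\ge0$ on $I$, then $\bx\ge0$.

If $\bn>0$, then $H=M^{-1}$ satisfies $H\bn=\one$ and $0\le H_{a,i}\le H_{i,i}$, and its entries are nonincreasing in $\bn$.
\end{lemma}
\begin{proof}
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. The first claim follows because $M_{I,I}\bx_I\ge-M_{I,I^c}\bx_{I^c}\ge0$. Next, $M\one=\bn$, and the first claim applied to $H_{i,i}\one-H\be_i$ with $I=[K]\setminus\{i\}$ gives $H_{a,i}\le H_{i,i}$. Finally, if $H'$ corresponds to $\bn'\ge\bn$, then $H-H'=H\diag(\bn'-\bn)H'$ has nonnegative entries.
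\end{proof}

The \emph{harmonic extension} of values given on a set $C$ is the extension $\bx$ that minimizes $S$. We set it to zero on the components of $G$ that miss $C$. It satisfies $\cL\bx=0$ outside $C$. By Lemma~\ref{lem:max}, on the components that meet $C$, each coordinate is a fixed convex combination of the given values.

Call a matrix \emph{sparse} if its dimensions and its number of nonzero entries are $O(m)$. Given a sparse, positive definite, symmetric diagonally dominant (SDD) matrix $M$ and a vector $\bm b$, the solver of \cite{st14} approximates $M^{-1}\bm b$ to relative error $\zeta$ in the $M$-norm, in expected time $O(m\polylog(m)\log(1/\zeta))$. Its answer can be checked through the residual and recomputed if necessary. The next lemma is the method of \cite{ss11}.

\begin{lemma}[Sketching]\label{lem:sketch}
Let $X$ be a matrix of dimensions $O(m)$, formed by a constant number of sums and products of sparse matrices, rank-one matrices and inverses of sparse SDD matrices, all of norm at most $U'$. With probability $1-p$, one can compute for the squared norm $y$ of every row and column of $X$ an estimate $\tilde y\ge0$ such that $|\tilde y-y|\le\eta y+\zeta$. This takes $O(\eta^{-2}\log(m/p))$ solves, each in time $m\polylog(mU'/(\eta\zeta))$.
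\end{lemma}
\begin{proof}
Let $\Pi$ have $k=O(\eta^{-2}\log(m/p))$ rows of independent uniform entries $\pm k^{-1/2}$. With probability $1-p/2$, it preserves the squared norms of all columns of $X$ up to a factor $1\pm\eta$ \cite{achlioptas}. Each row of $\Pi X$ takes a constant number of solves. A solver accuracy that is polynomially small in $mU'/(\eta\zeta)$ changes the squared column norms of $\Pi X$ by at most $\zeta$. For the rows of $X$, transpose.
\end{proof}

In all our uses, the norms, the inverse tolerances and the inverses of the numbers by which we divide are polynomially bounded. Indeed, the oracle is only called at allocations with entries in $[\eps/K,2]$, and an invertible principal submatrix of $\cL$ has eigenvalues at least $K^{-2}\min w_{a,b}$. Each solve therefore takes time $\tO(m)$. Every sketch uses fresh randomness, and estimates are clipped to their a priori ranges. By a union bound, we may assume until the end of the proof of Theorem~\ref{thm:main} that all estimates are accurate. We write $\cL=\nabla\tr\nabla$, where $\nabla$ is the weighted incidence matrix.

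\subsection{Best Response Oracle - Penalized Setting}

Fix $\bn>0$ and let $N\triangleq\diag(\bn)$. For $\gamma>0$, define
\[
M_\gamma\triangleq N+\gamma\cL,\qquad H_\gamma\triangleq M_\gamma^{-1},\qquad
F_\gamma(\bla)\triangleq\norm{\bla-\bmu}_{\bn}^2+\gamma S(\bla).
\]
The minimizer of $F_\gamma$ is the smoothed vector $\bmu^\gamma\triangleq H_\gamma N\bmu$, and for every $\by$,
\begin{equation}\label{eq:square}
F_\gamma(\bmu^\gamma+\by)=F_\gamma(\bmu^\gamma)+\by\tr M_\gamma\by\ge\by\tr M_\gamma\by .
\end{equation}
Hence the minimizer of $F_\gamma$ over the half-space $\{\lambda_i\ge\lambda_1\}$ is
\begin{equation}\label{eq:response}
\bla^{i,\gamma}=\bmu^\gamma+\beta\bz,\qquad
\bz=H_\gamma(\be_i-\be_1),\qquad r=z_i-z_1=\bz\tr M_\gamma\bz,\qquad
\beta=\frac{(\mu_1^\gamma-\mu_i^\gamma)_+}{r},
\end{equation}
where $\bz$, $r$ and $\beta$ depend on $(i,\gamma)$. Comparing it with the members of $\cA_{1,i}$ gives
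\begin{equation}\label{eq:weak}
F_\gamma(\bla^{i,\gamma})\le g_{1,i}(\bn)+\gamma .
\end{equation}
Let $\cG$ be the grid $\Gamma,\Gamma/(1+\eps),\Gamma/(1+\eps)^2,\dots$, stopped at its first point that is at most $\eps$. It has $O(\eps^{-1}\log(1/\eps))$ points, all larger than $\eps/2$.

\begin{lemma}\label{lem:grid}
If $g\triangleq g_{1,i}(\bn)\le1$, then some $\gamma\in\cG$ satisfies $S(\bla^{i,\gamma})\le1+\eps$ and $\norm{\bla^{i,\gamma}-\bmu}_{\bn}^2\le g+3\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:weak}, $S(\bla^{i,\Gamma})\le1+\eps$. Let $\gamma$ be the smallest grid point with $S(\bla^{i,\gamma})\le1+\eps$, and let $\bu=\bla^{i,\gamma}-\bmu$. If $\gamma=\min\cG$, then $\norm{\bu}_{\bn}^2\le g+\eps$ by \eqref{eq:weak}.

Otherwise, let $\gamma'=\gamma/(1+\eps)$ and $\bu'=\bla^{i,\gamma'}-\bmu$. Since $S(\bla^{i,\gamma'})>1$, inequality \eqref{eq:weak} gives $\norm{\bu'}_{\bn}^2\le g$. Write the first-order optimality condition of each minimizer in the direction of the other, divide by $\gamma$ and $\gamma'$ respectively, and add. This yields
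\[
\langle\bu/\gamma-\bu'/\gamma',\,\bu'-\bu\rangle_{\bn}\ge S(\bu-\bu')\ge0 .
\]
By Cauchy--Schwarz, $(\norm{\bu}_{\bn}/\gamma-\norm{\bu'}_{\bn}/\gamma')(\norm{\bu'}_{\bn}-\norm{\bu}_{\bn})\ge0$. This forces $\norm{\bu}_{\bn}\le(1+\eps)\norm{\bu'}_{\bn}$, so $\norm{\bu}_{\bn}^2\le g+3\eps$.
\end{proof}

\subsection{Implementation for All Challengers at Once}

Let $\eta\triangleq\eps^{3/2}/4$. The oracle receives $\bn$ and a probability vector $\bq$ on the challengers, and proceeds as follows.
\begin{itemize}
\item For every $i\ne1$ and $\gamma\in\cG$, it computes a number $\tilde\beta$ with
\begin{equation}\label{eq:beta}
\beta\le\tilde\beta\le(1+\eta)\beta+\frac{\eta}{1+r}.
\end{equation}
This implicitly defines $\tilde\bla^{i,\gamma}\triangleq\bmu^\gamma+\tilde\beta\bz$, which lies in the half-space $\{\lambda_i\ge\lambda_1\}$.
\item It computes nonnegative estimates $\tilde s_{i,\gamma}$ of $S(\tilde\bla^{i,\gamma})$ and $\tilde c_{i,\gamma}$ of $\norm{\tilde\bla^{i,\gamma}-\bmu}_{\bn}^2$. Each quantity $y$ is estimated with error at most $\eps(y+1)$.
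\item It sets $\ell_i\triangleq\min\big(\{1\}\cup\{\tilde c_{i,\gamma}:\tilde s_{i,\gamma}\le1+7\eps\}\big)$. Challenger $i$ is \emph{active} if $\ell_i<1$. In that case, $\gamma_i$ denotes a grid point attaining the minimum, and $\bla^i\triangleq\tilde\bla^{i,\gamma_i}$.
\item It returns $\bell$ and an estimate $\tilde\bd\ge0$, with $|\tilde d_a-d_a|\le\eps(d_a+1)$, of the vector
\[
d_a\triangleq\sum_{i\text{ active}}q_i(\lambda_a^i-\mu_a)^2 .
\]
\end{itemize}
The vector $\bd$ plays the role of a supergradient of $\sum_iq_i\min\{1,g_{1,i}\}$ at $\bn$.

\begin{lemma}\label{lem:oracle}
The oracle can be implemented with $\eps^{-4}\polylog(K/(\eps p))$ solves. Every challenger satisfies $\ell_i\le g_{1,i}(\bn)+9\eps$. Every active challenger satisfies $\bla^i\in\cA_{1+10\eps,i}$ and $\norm{\bla^i-\bmu}_{\bn}^2\le\ell_i+3\eps$.
\end{lemma}
\begin{proof}
Fix $\gamma$. The vectors $\bz$ are the columns of $Z=H_\gamma(\mathrm{Id}-\be_1\one\tr)$. Each $r$ is the sum of the squared norms of a column of $N^{1/2}Z$ and a column of $\sqrt\gamma\,\nabla Z$. Lemma~\ref{lem:sketch} gives all of them up to a factor $1\pm\eta/4$. One more solve gives $\bmu^\gamma$ to inverse polynomial accuracy, and rounding the quotient in \eqref{eq:response} upwards gives \eqref{eq:beta}.

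The vectors $\tilde\bla^{i,\gamma}$ are then the columns of $\Lambda=\bmu^\gamma\one\tr+Z\diag(\tilde{\bm\beta})$, the first column being ignored. We obtain $\tilde s$ and $\tilde c$ from the columns of $\nabla\Lambda$ and $N^{1/2}(\Lambda-\bmu\one\tr)$. The contribution of $\gamma$ to $\bd$ is given by the squared row norms of $(\Lambda-\bmu\one\tr)Q$. Here $Q$ is diagonal, with entry $\sqrt{q_i}$ if $i$ is active and $\gamma_i=\gamma$, and $0$ otherwise. Up to logarithms, the total is $|\cG|\eta^{-2}$ solves.

For an active challenger, $S(\bla^i)\le(1+8\eps)/(1-\eps)\le1+10\eps$ and $\norm{\bla^i-\bmu}_{\bn}^2\le(\ell_i+\eps)/(1-\eps)\le\ell_i+3\eps$.

To bound $\ell_i$, we may assume $g=g_{1,i}(\bn)\le1$. Take $\gamma$ from Lemma~\ref{lem:grid}. By \eqref{eq:square} and \eqref{eq:weak}, $\beta^2r\le1+\gamma$. So $\bx=\tilde\bla^{i,\gamma}-\bla^{i,\gamma}$ satisfies
\[
\big(\norm{\bx}_{\bn}^2+\gamma S(\bx)\big)^{1/2}=(\tilde\beta-\beta)\sqrt r\le\eta\big(\sqrt{1+\gamma}+1\big).
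\]
As $\eps/2\le\gamma\le1/\eps$, both $\norm{\bx}_{\bn}$ and $S(\bx)^{1/2}$ are at most $\eps$. Therefore $S(\tilde\bla^{i,\gamma})\le1+4\eps$ and $\norm{\tilde\bla^{i,\gamma}-\bmu}_{\bn}^2\le g+6\eps$. It follows that $\tilde s_{i,\gamma}\le1+7\eps$ and $\tilde c_{i,\gamma}\le g+9\eps$.
\end{proof}

\subsection{Properties of Supergradients}\label{sec:width}

When the value of the game is scaled to $1$, the gaps can be of order $\sqrt K$ or more, so the coordinates of $\bd$ can be of order $K$ or more. We now remove this obstacle by padding the allocation.

\subsubsection{Padding along Level Sets}
We first control the smoothing error $\bmu^\gamma-\bmu$, which is not monotone in $\bn$. Still, a single linear system yields a padding that works for all allocations and all multipliers. The proof slices $\bmu$ along its level sets, as in Maz'ya's capacitary inequalities~\cite{mazya}.

\begin{lemma}\label{lem:level}
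With one solve, one can compute $\bn^0\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] For every positive $\bn\ge\bn^0$ and every $\gamma\in(0,\Gamma]$, we have $\norm{\bmu^\gamma-\bmu}_\infty\le3h$.
\item[(ii)] If $\norm{\bmu-\bmu^\circ}_\infty\le1$ for some $\bmu^\circ\in\cM_1$, then $\norm{\bn^0}_1\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding a constant to $\bmu$ and $\bmu^\circ$ changes nothing, so assume $\bmu\ge0$. For each integer $k\ge0$, let $\bnu^k$ be the harmonic extension of the function equal to $0$ on $\{a:\mu_a\le kh\}$ and to $h$ on $\{a:\mu_a\ge(k+1)h\}$. Its values lie in $[0,h]$. Let $\bnu=\sum_k\bnu^k$. If $kh\le\mu_a<(k+1)h$, then $\nu_a=kh+\nu_a^k$. Thus $\norm{\bnu-\bmu}_\infty\le h$.

The unknown coordinates of $\bnu^k$ form the band $\{a:kh<\mu_a<(k+1)h\}$. The bands are disjoint, so $\bnu$ is obtained from one sparse block-diagonal SDD system. We solve it accurately enough to produce $\bn^0$ with
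\[
\frac{\Gamma}{h}|\cL\bnu|\;\le\;\bn^0\;\le\;\frac{\Gamma}{h}|\cL\bnu|+\frac{\eps}{2K}\one .
\]

(i) Since $H_\gamma N-\mathrm{Id}=-\gamma H_\gamma\cL$,
\[
\bmu^\gamma-\bmu=(H_\gamma N-\mathrm{Id})(\bmu-\bnu)-\gamma H_\gamma\cL\bnu .
\]
By Lemma~\ref{lem:max}, $H_\gamma N$ is a stochastic matrix, so the first term is at most $2h$ in absolute value. The second is at most $hH_\gamma\bn^0\le hH_\gamma\bn=h\one$.

(ii) The vector $\cL\bnu^k$ is nonnegative where the value $h$ is imposed, nonpositive where $0$ is imposed, and zero elsewhere. Its coordinates sum to zero. Hence
\[
S(\bnu^k)=(\bnu^k)\tr\cL\bnu^k=\tfrac h2\norm{\cL\bnu^k}_1 .
\]
Define $f_a^k=\min\{h,\,2(\mu_a^\circ-kh-h/4)_+\}$. Because $1\le h/4$, the vector $\bm f^k$ takes the values imposed on $\bnu^k$, so $S(\bnu^k)\le S(\bm f^k)$. For different $k$, the maps $\mu^\circ_a\mapsto f_a^k$ vary on disjoint intervals, with slope $2$. Thus $\sum_k|f_a^k-f_b^k|\le2|\mu_a^\circ-\mu_b^\circ|$, and $\sum_kS(\bm f^k)\le4S(\bmu^\circ)\le4$. We conclude that $\norm{\cL\bnu}_1\le8/h$ and $\norm{\bn^0}_1\le8\Gamma/h^2+\eps/2=\eps$.
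\end{proof}

\subsubsection{Padding by Doubling}
We next dominate the rest of $\bd$ by a quantity that is monotone in $\bn$. Write $H=H_\Gamma$, let $\kappa_i\triangleq\frac\eps2(\Delta_i-7h)_+^2$, and define the \emph{load} of arm $a$ by
\[
\Phi_a(\bn)\triangleq\sum_{i\ne1}q_i\,\frac{\kappa_iH_{a,i}^2}{(H_{i,i}+\kappa_i)^2}.
\]

\begin{lemma}\label{lem:shape}
If $\bn$ is positive, $\bn\ge\bn^0$ and $n_1\ge\eps$, then $d_a\le2048h^2+64\,\Phi_a(\bn)/\eps$ for every arm $a$.
\end{lemma}
\begin{proof}
Let $i$ be active. By Lemma~\ref{lem:oracle}, for every $\gamma\le\Gamma$,
\begin{equation}\label{eq:energy}
F_\gamma(\bla^{i,\gamma})\le F_\gamma(\bla^i)\le1+3\eps+\Gamma(1+10\eps)\le2/\eps .
\end{equation}

We first show that $\kappa_i\le H_{i,i}$. Let $\bx=\bla^{i,\Gamma}-\bmu^\Gamma$. By \eqref{eq:square} and \eqref{eq:energy}, $\bx\tr M_\Gamma\bx\le2/\eps$. As $n_1\ge\eps$, this gives $|x_1|\le h$. By \eqref{eq:response} and Lemma~\ref{lem:level}, $x_i-x_1\ge\Delta_i-6h$, so $x_i\ge\Delta_i-7h$. Cauchy--Schwarz gives $x_i^2\le H_{i,i}\,\bx\tr M_\Gamma\bx\le2H_{i,i}/\eps$, which proves the claim.

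Now let $\gamma=\gamma_i$ and $\by=\bla^i-\bmu^\gamma=\tilde\beta\bz$. Again $|y_1|\le h$, by \eqref{eq:square} and \eqref{eq:energy}. By \eqref{eq:beta} and Lemma~\ref{lem:level}, $0\le y_i-y_1=\tilde\beta r\le2(\Delta_i+6h)+1$. Therefore
\[
|y_i|\le2(\Delta_i-7h)_++28h .
\]
Let $\bphi=H\be_i/H_{i,i}$, so that $0\le\bphi\le\one$ and $\phi_i=1$. We have
\[
M_\gamma\bphi=\tfrac\gamma\Gamma M_\Gamma\bphi+\big(1-\tfrac\gamma\Gamma\big)N\bphi\ge0,\qquad M_\gamma\one\ge0,\qquad M_\gamma\by=0\ \text{ outside }\{1,i\}.
\]
The two vectors $h\one+|y_i|\bphi\pm\by$ are nonnegative at arms $1$ and $i$. By Lemma~\ref{lem:max}, they are nonnegative everywhere. Adding the smoothing error, we get
\[
|\lambda_a^i-\mu_a|\le3h+h+|y_i|\phi_a\le32h+2(\Delta_i-7h)_+\phi_a .
\]
Since $\kappa_i\le H_{i,i}$, we have $\phi_a\le2H_{a,i}/(H_{i,i}+\kappa_i)$. Squaring gives
\[
(\lambda_a^i-\mu_a)^2\le2048h^2+\frac{64}{\eps}\,\frac{\kappa_iH_{a,i}^2}{(H_{i,i}+\kappa_i)^2}.
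\]
Multiply by $q_i$ and sum over the active challengers.
\end{proof}

Loads can be reduced by doubling all overloaded coordinates together, a device familiar from parallel algorithms for positive linear programs~\cite{ln93,young}. Let $J\triangleq\lceil\log_2K\rceil+1$.

\begin{lemma}\label{lem:double}
Given $\bq$ and $\bn'\ge(\eps/K)\one$, one can compute with $\polylog(K/p)$ solves a vector $\bn\ge\bn'$ such that $\norm{\bn-\bn'}_1\le\eps$ and $\Phi_a(\bn)\le3J/\eps$ for all $a$.
\end{lemma}
\begin{proof}
Loads have two properties. First, for $\kappa_i>0$, the Sherman--Morrison formula gives
\[
\frac{\kappa_iH_{a,i}}{H_{i,i}+\kappa_i}=\Big[\big(M_\Gamma+\be_i\be_i\tr/\kappa_i\big)^{-1}\Big]_{a,i}.
\]
By Lemma~\ref{lem:max}, every load is therefore nonincreasing in $\bn$. Second, $\sum_an_aH_{a,i}^2\le(HM_\Gamma H)_{i,i}=H_{i,i}$, so
\begin{equation}\label{eq:mass}
\sum_an_a\Phi_a(\bn)\le\sum_{i\neq1}q_i\frac{\kappa_iH_{i,i}}{(H_{i,i}+\kappa_i)^2}\le\frac14 .
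\end{equation}

Start from $\bn=\bn'$, with all arms \emph{open}, and perform $J$ rounds. In each round, estimate every load with error at most $(\Phi_a+1)/4$. Close for good the arms whose estimate is at most $2J/\eps$, and double $n_a$ for the arms that remain open. The estimates come from Lemma~\ref{lem:sketch} with constant $\eta$. We first obtain estimates $\tilde H_{i,i}$ from the columns of $N^{1/2}H$ and $\sqrt\Gamma\,\nabla H$, and then sketch the rows of $H\diag\big(\sqrt{q_i\kappa_i}/(\tilde H_{i,i}+\kappa_i)\big)$.

An arm has load at most $3J/\eps$ when it is closed, and by monotonicity this remains true. An arm that is doubled has load at least $J/\eps$. By \eqref{eq:mass}, the arms doubled in one round have total mass at most $\eps/(4J)$ before doubling. Hence the total added mass is at most $\eps/4$. An arm doubled in round $J$ would have been doubled in all earlier rounds, and would have mass at least $2^{J-1}\eps/K\ge\eps$. This is impossible, so all arms end up closed.
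\end{proof}

\section{Best Arm Allocation Algorithm}\label{sec:allocation}

By Lemmas~\ref{lem:shape} and~\ref{lem:double}, at a padded allocation every coordinate of $\bd$ is at most
\[
W\triangleq2048h^2+192J/\eps^2=O(\eps^{-2}\log K),
\]
whatever the graph and the gaps. Algorithm~\ref{alg:plan} uses this bound to set its step size.

\begin{algorithm}[ht]
\caption{Padded multiplicative weights (for $R=1$)}\label{alg:plan}
\begin{algorithmic}[1]
\STATE Compute $\bn^0$ by Lemma~\ref{lem:level}. If $\norm{\bn^0}_1>\eps$, return the uniform allocation and $v=0$
\STATE Let $\bom^1$ be uniform on the arms and $\bq^1$ uniform on the challengers
\FOR{$t=1,\dots,\lceil2W\eps^{-2}\log K\rceil$}
\STATE Obtain $\bn^t$ by applying Lemma~\ref{lem:double} to $\bq^t$ and $\bom^t+\bn^0+\eps\be_1+(\eps/K)\one$
\STATE Call the oracle at $(\bn^t,\bq^t)$ to get $\bell^t$ and $\tilde\bd^t$
\STATE Set $q_i^{t+1}\propto q_i^t(1-\eps\ell_i^t)$ and $\omega_a^{t+1}\propto\omega_a^t\big(1+\eps\tilde d_a^t/(2W)\big)$
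\ENDFOR
\STATE Let $\bar\bn$ and $\bar\bell$ be the averages of $\bn^t$ and $\bell^t$ over the rounds
\STATE Return $\bom=\bar\bn/\norm{\bar\bn}_1$ and $v=\min_{i\ne1}\bar\ell_i-13\eps$
\end{algorithmic}
\end{algorithm}

For a general $R$, an accuracy $\eps\in(0,1)$ and a scale $B>0$, let $\Plan(\bmu,B)$ denote Algorithm~\ref{alg:plan} run on the means $\sqrt B\bmu$ and the Laplacian $\cL/(BR)$, with accuracy $\eps/100$.

\begin{proposition}\label{prop:plan}
Let $\bmu\in\R^K$ be arbitrary. With probability at least $1-p$, the output $(\bom,v)$ of $\Plan(\bmu,B)$ satisfies the following.
\begin{enumerate}
\item[(i)] $v\le B\,g_R(\bom)$.
\item[(ii)] If $\norm{\bmu-\bmu^\circ}_\infty\le B^{-1/2}$ for some $\bmu^\circ\in\cM_R$, then $v\ge\min\{1,B\,V_{(1+\eps)R}(\bmu)\}-\eps$.
\end{enumerate}
The procedure uses $\eps^{-8}\polylog(K/(\eps p))$ solves. Its time is $\tO(m/\eps^8)$, up to powers of $\log(B+1/B)$, and does not depend on $\Delta$.
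\end{proposition}
\begin{proof}
The rescaling turns $R$ into $1$ and multiplies $g$ by $B$. It thus suffices to show, for Algorithm~\ref{alg:plan} with its own accuracy $\eps\le1/100$, that $v\le g_1(\bom)$ and that, under the hypothesis of (ii),
\[
v\ge v^*-25\eps,\qquad\text{where } v^*\triangleq\min\{1,V_{1+10\eps}(\bmu)\}.
\]
If the algorithm returns in line 1, then (i) is trivial, and the hypothesis of (ii) fails by Lemma~\ref{lem:level}. Otherwise $\norm{\bn^t}_1\le1+4\eps$ for all $t$.

(i) Concavity and Lemma~\ref{lem:oracle} give $g_{1,i}(\bar\bn)\ge\bar\ell_i-9\eps$. By homogeneity, and since $\bar\ell_i\le1$, we get $g_{1,i}(\bom)\ge\bar\ell_i-13\eps\ge v$.

(ii) Let bars denote averages over the rounds, and let $\bom^*$ maximize $g_{1+10\eps}$. We have $\ell_i^t\in[0,1]$ and $\tilde d_a^t\in[0,2W]$. With our number of rounds, the standard guarantees of multiplicative weights~\cite[Section 2]{ahk} read
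\begin{equation}\label{eq:mw}
\overline{\bq^t\cdot\bell^t}\le(1+\eps)\bar\ell_i+\eps\quad\text{for all }i\ne1,\qquad
\overline{\bom^t\cdot\tilde\bd^t}\ge(1-\eps)\,\overline{\bom^*\cdot\tilde\bd^t}-\eps .
\end{equation}
Let $\alpha_t$ be the $\bq^t$-mass of the active challengers. Their responses lie in the sets $\cA_{1+10\eps,i}$. So $\bom^*\cdot\bd^t\ge\alpha_tv^*$ and $\bom^*\cdot\tilde\bd^t\ge\alpha_tv^*-2\eps$. By \eqref{eq:mw},
\[
\overline{\bom^t\cdot\tilde\bd^t}\ge\bar\alpha v^*-4\eps .
\]
On the other hand, $\bom^t\le\bn^t$, and inactive challengers have $\ell_i^t=1$. Lemma~\ref{lem:oracle} therefore gives
\[
\bom^t\cdot\bd^t\le\sum_{i\text{ active}}q_i^t(\ell_i^t+3\eps)\le\bq^t\cdot\bell^t-(1-\alpha_t)+3\eps .
\]
In particular $\bom^t\cdot\bd^t\le2$, so $\bom^t\cdot\tilde\bd^t\le\bom^t\cdot\bd^t+3\eps$. Combining these inequalities,
\[
\overline{\bq^t\cdot\bell^t}\ge1-\bar\alpha+\bar\alpha v^*-10\eps\ge v^*-10\eps .
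\]
The first part of \eqref{eq:mw} now gives $\bar\ell_i\ge v^*-12\eps$ for every challenger, so $v\ge v^*-25\eps$.

There are $O(\eps^{-4}\log^2K)$ rounds, and Lemmas~\ref{lem:oracle} and~\ref{lem:double} bound the cost of each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For every $R'\ge S(\bmu)$,
\begin{equation}\label{eq:range}
\Delta^2/(2K)\le V_{R'}(\bmu)\le\Delta^2 .
\end{equation}
For the lower bound, use the uniform allocation and note that $\lambda_i\ge\lambda_1$ implies $(\lambda_1-\mu_1)^2+(\lambda_i-\mu_i)^2\ge\Delta^2/2$. For the upper bound, truncate $\bmu$ at its second largest value. This does not increase $S$, and it produces an alternative at distance $\Delta$ from $\bmu$ in the maximum norm.

Let $\eps'=\eps/4$ and $V=V_{(1+\eps')R}(\bmu)$. Run $\Plan(\bmu,B)$ with accuracy $\eps'$ and failure probability $p/J$ for each $B=2^k/\Delta^2$ with $0\le k<J$. Keep the output with the largest $v/B$, and set $\widehat T=2B/v$.

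By \eqref{eq:range}, one of the scales has $BV\in[1/2,1]$. At this scale, Proposition~\ref{prop:plan}(ii) gives $v/B\ge(1-2\eps')V$. Thus
\[
0<\widehat T\le\frac{T^*_{(1+\eps')R}(\bmu)}{1-\eps/2}\le(1+\eps)T^*_{(1+\eps)R}(\bmu).
\]
Part (i) gives $2/g_R(\bom)\le\widehat T$, and $T_R^*(\bmu)\le2/g_R(\bom)$ holds by definition.\qed

\subsection{Price of an Exact Spectral Constraint}

The characteristic time can rise sharply with $R$, but only on a small set of values.

\begin{corollary}\label{cor:most}
Fix $G$, a vector $\bmu\in\cM_{R_0}$ with a unique best arm, and $\eps\in(0,1)$. Run the algorithm of Theorem~\ref{thm:main} with accuracy $\eps'=\eps^2/(4\log 2K)$. For every $R=R_0e^s$ with $s\in[0,1]$ outside a set of measure at most $\eps$, it returns with probability $1-p$ an allocation of complexity at most $(1+\eps)T_R^*(\bmu)$.
\end{corollary}
\begin{proof}
The function $f(s)=\log T^*_{R_0e^s}(\bmu)$ is nondecreasing on $[0,\infty)$. By \eqref{eq:range}, it varies by at most $\log2K$. Hence
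\[
\int_0^1\big(f(s+\eps')-f(s)\big)\,ds=\int_1^{1+\eps'}f-\int_0^{\eps'}f\le\eps'\log2K=\eps^2/4 .
\]
Outside a set of measure $\eps$, the integrand is at most $\eps/4$. There the approximation ratio is at most $(1+\eps')e^{\eps/4}\le1+\eps$.
\end{proof}

At the remaining values of $R$, the situation is very different. Call $\bom$ a \emph{$C$-approximation} if its complexity is at most $C\,T_R^*(\bmu)$. The uniform allocation is always a $K$-approximation, since every allocation is bounded by $\one$.

\begin{theorem}\label{thm:hard}
Fix $\xi\in(0,1)$ and $c>0$. Suppose that an algorithm returns a $K^{1-\xi}$-approximation with probability $2/3$, in time $O(m^{1+c})$, on all instances with $U\le K^2$. Then triangles can be detected with probability $2/3$, in time $O((K'+m')^{1+c})$, in all graphs with $K'$ vertices, $m'$ edges and degrees at most $(K')^{\xi/26}$.
\end{theorem}

\begin{remark}
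We know of no almost linear algorithm for this task. A disjoint union of polynomially many arbitrary graphs satisfies the degree condition, so such an algorithm would search the whole batch in almost linear time. The classical bound for a graph with $m'$ edges~\cite{ayz} has exponent $4/3$ even if matrices can be multiplied in quadratic time. The idea of reading triangles from the cubic term of a matrix series comes from hardness results for effective resistances~\cite{musco,dks}. Those results concern estimates of high precision, whereas here a very crude allocation is enough.
\end{remark}

\begin{proof}
Let $\mathcal F$ be the input graph, with $K'$ large and degrees at most $D=(K')^{\xi/26}$. Let $Y$ be the set of vertices that lie in a triangle. A given vertex can be tested in time $O(D^2)$. We first test $\lceil2K'/D^2\rceil$ random vertices. If $|Y|>D^2$, this finds a triangle with probability at least $1-e^{-2}$. So assume $|Y|\le D^2$.

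\emph{The instance.} Let $A$ be the adjacency matrix of $\mathcal F$, let $D_j$ be the degree of vertex $j$, and set
\[
\theta=\frac1{100D^4},\qquad X=\theta A-\theta^2\diag(D_j),\qquad H=(\mathrm{Id}-X)^{-1}=\sum_{k\ge0}X^k .
\]
The arms are the vertices of $\mathcal F$, a hub $\circ$ and a leader $\star$. The edges of $\mathcal F$ get weight $\theta$. The hub is joined to each vertex $j$ with weight $1-\theta D_j+\theta^2D_j$, and to the leader with weight $\theta^3/4$. The principal submatrix of $\cL$ on the vertices of $\mathcal F$ is then $\mathrm{Id}-X$. Take $\bmu=\be_\star$ and $R=1/(1+\theta^3)$. Then $\bmu\in\cM_R$, $K=K'+2$, $m=O(K'+m')$ and $U=O(K)$.

The absolute row sums of $X$ are at most $2\theta D\le1/2$. We have $X_{i,i}+(X^2)_{i,i}=\theta^4D_i^2$. The matrix $X^3-\theta^3A^3$ has norm at most $7\theta^4D^3$, and the higher powers contribute at most $32\theta^4D^4$. Therefore
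\[
\big|H_{i,i}-1-\theta^3(A^3)_{i,i}\big|\le40\theta^4D^4=0.4\,\theta^3 .
\]
Thus $H_{i,i}\le1+0.4\theta^3$ for $i\notin Y$, and $H_{i,i}\ge1+1.6\theta^3$ for $i\in Y$.

\emph{The characteristic time is small.} Let $\bla\in\cA_{R,i}$ and $\bu=\bla-\bmu$. If $i$ is a vertex outside $Y$, Cauchy--Schwarz gives
\[
\lambda_\star-\lambda_\circ\le\lambda_i-\lambda_\circ\le\sqrt{RH_{i,i}}\le1-\theta^3/4,
\]
so $u_\circ-u_\star\ge\theta^3/4$. The same conclusion holds if $i$ is the hub. If $i\in Y$, then $u_i-u_\star\ge1$. Put mass $32\theta^{-6}$ on each of $\star$ and $\circ$, and mass $2$ on each vertex of $Y$. The resulting vector $\bn$ has $g_R(\bn)\ge1$, so $V_R(\bmu)\ge\theta^6/65$. A $K^{1-\xi}$-approximation $\bom$ therefore has $g_R(\bom)\ge g_0\triangleq\theta^6/(65K^{1-\xi})$.

\emph{The allocation locates the triangles.} For $i\in Y$, let $\bla$ equal $H\be_i/H_{i,i}$ on the vertices of $\mathcal F$, with $\lambda_\circ=0$ and $\lambda_\star=1$. Then $S(\bla)=1/H_{i,i}+\theta^3/4\le R$, so $\bla\in\cA_{R,i}$. Let $\bom'$ be the restriction of $\bom$ to the vertices of $\mathcal F$. Lemma~\ref{lem:max}, applied to $\mathcal F$ with the hub weights on the diagonal, gives $0\le H_{a,i}\le H_{i,i}$. As $H_{i,i}\ge1$,
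\[
g_0\le\sum_a\omega'_a(H_{a,i}/H_{i,i})^2\le(H\bom')_i .
\]
Moreover, $\norm{H\bom'}_1\le2$. Compute $H\bom'$ to additive error $g_0/4$, using $O(\log K)$ terms of the series, and keep the vertices whose computed value is at least $3g_0/4$. This list contains $Y$, and its size is at most $4/g_0=O(D^{24}K^{1-\xi})=O(K'/D^2)$. Testing all its members takes time $O(K')$.
\end{proof}

\section{Spectral BAI Algorithm}\label{sec:strategy}

A fast allocation algorithm does not by itself give a fast strategy, because the stopping rule must also use the graph. The rule printed in~\cite{kg20} is the unconstrained likelihood ratio test. It is valid on all of $\R^K$, so it is subject to the unconstrained lower bound and cannot reach $T_R^*$ when $T_R^*<T^*_\infty$. The constrained test of~\cite{dkm19} calls a best response oracle at every step. We instead explore, plan and then verify, a scheme used for structured bandits by Karnin~\cite{karnin}. All draws are made on a subset of the arms, and the other means are filled in by harmonic extension, as in~\cite{zgl}.

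\paragraph{Choice of arms.}
The effective resistance between an arm $a$ and a set $C$ is
\[
\Res(a,C)\triangleq\sup\{x_a^2: S(\bx)\le1,\ \bx=0\text{ on }C\}.
\]
Let $\cN(\rho)\le K$ be the least number of parts in a partition of the arms such that $\Res(a,\{b\})\le\rho$ whenever $a$ and $b$ lie in the same part. For example, the path with weights $K$, which discretizes the Sobolev energy on $[0,1]$, has $\cN(\rho)\le1+1/\rho$ for every $K$.

\begin{lemma}\label{lem:net}
In time $\tO(m)$, up to powers of $\log(\rho+1/\rho)$, one can draw a set $C$ that meets every component of $G$ and has $\E|C|\le4\cN(\rho)+pK$. With probability $1-p$, it satisfies $\Res(a,C)\le3\rho$ for all $a$.
\end{lemma}
\begin{proof}
We sample at increasing rates, in the spirit of randomized algorithms for maximal independent sets~\cite{luby}. Start with one arm per component, which makes at most $\cN(\rho)$ arms. For $j=0,\dots,\lceil\log_2K\rceil$, do the following. Estimate every $\Res(a,C)$ with error at most $(\Res(a,C)+\rho)/4$. Discard for good the arms whose estimate is at most $2\rho$. Then add each remaining arm to $C$ independently with probability $\min\{1,2^j/K\}$.

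With $I=[K]\setminus C$, the resistances are the squared column norms of $\nabla_{\cdot,I}(\cL_{I,I})^{-1}$, so Lemma~\ref{lem:sketch} applies. For the analysis, replace any inaccurate estimate by the exact value. This changes the outcome with probability at most $p$. A discarded arm has resistance at most $3\rho$, and the last step adds all remaining arms.

Fix a part of an optimal partition. Let $y_j$ be the conditional expectation of the number of its arms added at step $j$. Then $y_0\le1$ and $y_{j+1}\le2y_j$. Once an arm of the part is added, the whole part is discarded at the next step. The conditional probability $\pi_j$ that an arm of the part is added at step $j$ is at least $1-e^{-y_j}$. So the conditional expectation of $y_{j+1}$ is at most $2y_je^{-y_j}\le2(1-e^{-y_j})\le2\pi_j$. Since $\sum_j\E\pi_j\le1$, the part contributes at most $\sum_j\E y_j\le3$ arms on average.
\end{proof}

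Let $P$ be the stochastic matrix that maps $\bx$ to the harmonic extension of its restriction to $C$. The vector $\bx-P\bx$ vanishes on $C$ and has energy at most $S(\bx)$. On the event of Lemma~\ref{lem:net}, we thus have
\begin{equation}\label{eq:interp}
\norm{\bx-P\bx}_\infty\le\sqrt{3\rho R}\qquad\text{for all }\bx\in\cM_R .
\end{equation}

\paragraph{Sampling rule.}
Fix $\eps\le1/100$. The strategy \SPV{} (Algorithm~\ref{alg:spv}) works in stages $k=0,1,\dots$, with parameters
\[
B=\eps2^k,\qquad\sigma=\frac{\eps}{\sqrt B},\qquad p_k=\frac{\eps}{8^kK},\qquad\delta_k=\delta p_k,\qquad s_k=\Big\lceil\frac2{\sigma^2}\log\frac{2K}{p_k}\Big\rceil .
\]
The randomized routines of stage $k$ are run with total failure probability at most $\delta_k$. The planned allocation $\bom$ is moved onto $C$ as $P\tr\bom$. Applying $P$ or $P\tr$ takes one solve, and the tolerances in lines 4 and 8 allow for its inexactness.

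\paragraph{Stopping rule.}
The strategy stops when fresh samples, drawn according to the plan, reproduce the estimates on which the plan was based. This test involves no optimization.

\begin{algorithm}[ht]
\caption{\SPV}\label{alg:spv}
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE Draw $C$ by Lemma~\ref{lem:net} with $\rho=\sigma^2/(3R)$
\STATE Play each $a\in C$ exactly $s_k$ times, and let $\hat\mu_a$ be the empirical mean
\STATE Extend $\hat\bmu$ to all arms so that $\norm{\hat\bmu-P\hat\bmu}_\infty\le\sigma$, and let $\hat a$ maximize $\hat\bmu$
\STATE Compute $(\bom,v)=\Plan(\hat\bmu,B)$ with leader $\hat a$
\IF{$v\ge1/4$}
\STATE Set $t_k=2B\log(1/\delta_k)/(\sqrt v-4\eps)^2$ and $\bom'=P\tr\bom$
\STATE Play each $a\in C$ a further $N_a$ times, for an integer $N_a\in[t_k\omega'_a+s_k,\;t_k\omega'_a+s_k+2]$
\STATE If the means $\bar y_a$ of these new draws satisfy $|\bar y_a-\hat\mu_a|\le2\sigma$ for all $a\in C$, stop and output $\hat a$
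\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strategy}
The strategy \SPV{} is $\delta$-correct. Let $\bmu\in\cM_R$ have a unique best arm, and let $T=\max\{T^*_{(1+\eps)R}(\bmu),2\eps\}$. For a universal constant $c$ and all $\delta\in(0,1)$,
\[
\E_{\bmu}[\tau]\le(1+c\eps)\,T\log\frac1\delta+\frac{c\,T}{\eps^2}\;\cN\Big(\frac{\eps^2}{2RT}\Big)\log\frac{KT}{\eps^2}.
\]
The whole run takes expected time $\tO(m/\eps^8)$, where $\tO$ also hides powers of $\log(1/\delta)$, plus constant time per draw.
\end{theorem}
\begin{proof}
\emph{Probability of error.} Consider a stage that reaches line 7, and condition on everything before line 8. Suppose that its randomized routines succeeded and that $\hat a$ is not the best arm. Then the true vector $\bmu$ is an alternative to $\hat\bmu$. By Proposition~\ref{prop:plan}(i), $\bu=\hat\bmu-\bmu$ satisfies $\norm{\bu}_{\bom}^2\ge v/B$, however poor the estimate $\hat\bmu$ is. By line 4 and \eqref{eq:interp}, $\norm{\bu-P\bu}_\infty\le2\sigma$. Jensen's inequality then gives
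\[
\norm{\bu}_{\bom'}\ge\norm{P\bu}_{\bom}\ge(\sqrt v-2\eps)/\sqrt B .
\]
The vector $\bom'$ is a probability vector supported on $C$. If the stage stops, then $\norm{\bar\by-\hat\bmu}_{\bom'}\le2\sigma$, and so
\[
\frac{\langle\bar\by-\bmu,\bu\rangle_{\bom'}}{\norm{\bu}_{\bom'}}\ge\norm{\bu}_{\bom'}-2\sigma\ge\frac{\sqrt v-4\eps}{\sqrt B}.
\]
The left side is a centred Gaussian variable. Its variance is at most $1/t_k$, because $N_a\ge t_k\omega'_a$. This event therefore has probability at most $\delta_k$. The total probability of error is at most $2\sum_k\delta_k\le\delta$.

\emph{Good stages.} Let $V=2/T$, so that $V\le1/\eps$ and $V\le V_{(1+\eps)R}(\bmu)\le\Delta^2$. Let $k^*$ be the first stage with $BV\ge1/2$. Every stage $k\le k^*$ has $BV\le1$.

Call a stage \emph{good} if its routines succeed and all its empirical means are within $\sigma$ of the true means. Given the past, stage $k$ is bad with probability at most $3p_k$. A good stage that reaches line 7 stops. In a good stage, line 4 and \eqref{eq:interp} give $\norm{\hat\bmu-\bmu}_\infty\le3\sigma\le B^{-1/2}$. There are two cases.
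\begin{itemize}
\item If $\hat a$ is not the best arm, then $\bmu$ is an alternative to $\hat\bmu$, so $v\le9\eps^2<1/4$. Also $\Delta\le6\sigma$, so $BV\le36\eps^2$ and $k<k^*$.
\item If $\hat a$ is the best arm, then $\bmu$ and $\hat\bmu$ have the same alternatives. The triangle inequality gives $V_{(1+\eps)R}(\hat\bmu)^{1/2}\ge V^{1/2}-3\sigma$. By Proposition~\ref{prop:plan}(ii), $v\ge\min\{1,BV\}-7\eps$.
\end{itemize}
Hence every good stage $k\ge k^*$ stops. Moreover, a good stage $k\le k^*$ that reaches line 7 has $BV\le v+7\eps$ and $v\ge1/4$, so that
\begin{equation}\label{eq:lead}
t_k\le\frac{1+28\eps}{(1-8\eps)^2}\;T\log\frac1{\delta_{k^*}} .
\end{equation}

\emph{Number of draws.} Stage $k$ makes at most $|C|(2s_k+2)$ draws, plus $t_k$ if it reaches line 7. In all cases $t_k\le10\eps2^k\log(1/\delta_k)$. Let $l=\log(KT/\eps^2)$. Since $\eps2^{k^*}\le T/2$, we have $\log(K/p_{k^*})=O(l)$. We bound four contributions.
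\begin{itemize}
\item For $k\le k^*$, we have $\rho\ge\eps^2/(2RT)$. By Lemma~\ref{lem:net} and a geometric sum, the terms $|C|(2s_k+2)$ of these stages have total expectation $O\big(\eps^{-2}\,T\,l\,\cN(\eps^2/(2RT))\big)$.
\item At most one good stage $k\le k^*$ reaches line 7. By \eqref{eq:lead}, its term $t_k$ is at most $(1+O(\eps))T\log(1/\delta)+O(Tl)$.
\item The terms $t_k$ of the bad stages have total expectation at most $\sum_k30p_k\eps2^k\log(1/\delta_k)=O(\eps^2\log(1/\delta)+\eps)$.
\item A stage $k>k^*$ is reached only if stage $k-1$ is bad, which has probability at most $24p_k$. Using $|C|\le K$, these stages contribute $O(\eps^2\log(1/\delta)+\log(K/\eps))$.
\end{itemize}
As $T\ge2\eps$, the sum has the stated form. In particular, $\tau$ is finite almost surely.

\emph{Time.} Apart from the draws, stage $k$ takes time $\tO(m/\eps^8)$ times a polynomial in $k$. The size of $\hat\bmu$ enters only through its logarithm, and $\hat\bmu$ has Gaussian tails. By \eqref{eq:range}, $k^*=O(\log(KU/\eps))$, and later stages are reached with geometrically decreasing probabilities.
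\end{proof}

\begin{corollary}
For small $\delta$, choose $\eps=\min\{1/100,\,1/\log\log(1/\delta)\}$. Then \SPV{} runs in time $\tO(m)$ plus constant time per draw. For every $\bmu\in\cM_R$ with a unique best arm,
\[
\lim_{\delta\to0}\frac{\E_{\bmu}[\tau]}{\log(1/\delta)}=T_R^*(\bmu).
\]
\end{corollary}
\begin{proof}
Since $\cN\le K$, the second term in Theorem~\ref{thm:strategy} is $o(\log(1/\delta))$. In view of Proposition~\ref{prop:lower}, it remains to show that $V_{(1+\eps)R}(\bmu)\to V_R(\bmu)$ as $\eps\to0$.

Take $\bla\in\cA_{(1+\eps)R,i}$ and clip it to the range of $\bmu$. This keeps it in the same set and moves no coordinate away from $\bmu$. Dividing it by $\sqrt{1+\eps}$ then puts it in $\cA_{R,i}$ and moves each coordinate by at most $\eps\norm{\bmu}_\infty$. Hence
\[
V_{(1+\eps)R}(\bmu)^{1/2}\le V_R(\bmu)^{1/2}\le V_{(1+\eps)R}(\bmu)^{1/2}+\eps\norm{\bmu}_\infty .\qedhere
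\]
\end{proof}

\end{document}
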